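\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\Ib}{\mathbf I}
\newcommand{\zero}{\mathbf 0}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bu}{\boldsymbol u}
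\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bD}{\boldsymbol D}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\title{A Short Proof of the Regret Bound for Langevin Thompson Sampling with Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson Sampling with Stochastic Approximation (TS-SA) is a bandit algorithm that makes one noisy gradient step per reward. Wang, Zheng, Lin, Deng and Xu introduced it and proved that its regret is logarithmic on each instance and $\widetilde{\mathcal O}(\sqrt{KT})$ in the worst case. We give a short elementary proof of their theorem, under the same assumptions, for a wider range of exploration parameters and with smaller constants. A reverse Jensen inequality for $\cosh\|\cdot\|$ shows in one induction that the estimation error is sub-Gaussian. A one-round bound on the probability of choosing a suboptimal arm, valid for every value of that error, then reduces the regret to two geometric series. The proof uses no log-Sobolev inequality, no martingale decomposition, and no distinction between good and bad estimates.
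\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner must find the best of $K$ arms while paying for every pull of an inferior one. Thompson Sampling (TS) \citep{thompson1933} does this by acting greedily on a posterior sample. When the posterior has no closed form, the sample can be produced by Langevin dynamics \citep{mazumdar2020}, at the price of running a Markov chain on stored rewards after each observation. The TS-SA algorithm of \citet{wang2025} avoids that price. It keeps one estimate per arm, moves it by one stochastic approximation (SA) step per reward, and explores by adding Gaussian noise.

The main theorem of \citet{wang2025} bounds the regret of TS-SA. Its proof uses eleven lemmas and has four stages: (1) an induction for the mean-square error; (2) concentration around the mean, from a log-Sobolev inequality, a Doob martingale, the sensitivity of the estimate to each past input, and a second induction; (3) integration of the resulting tail bound to get an exponential moment; and (4) a regret decomposition whose terms are split further according to the accuracy of the estimates.

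We prove the theorem from two elementary inequalities. The first says that, for a $\nu$-strongly log-concave real variable $X$ and an $L$-Lipschitz map $f:\RR\to\RR^d$,
\begin{align}\label{eq:intro}
\EE\cosh\|f(X)\|\le e^{L^2/\nu}\cosh\|\EE f(X)\|.
\end{align}
It lets us replace each random input of an update by its mean, at the cost of a known factor, and it takes the place of stages (1)--(3). The second bounds the probability of choosing a suboptimal arm by expressions in which the estimation error and the reward gap appear in separate factors. It takes the place of stage (4).

\textbf{The contributions} of this paper are the following.
\begin{itemize}[leftmargin=10pt,nosep]
\item \textbf{Concentration:} One induction gives the exponential moment of the estimation error (Lemma~\ref{lem:conc}). Inequality \eqref{eq:intro} handles the rewards, the Langevin noise and the initialization alike.
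\item \textbf{Regret analysis:} The expected number of pulls of a suboptimal arm is obtained by summing one inequality (Lemma~\ref{lem:round}) over the rounds.
\item \textbf{Theoretical guarantees:} Theorem~\ref{thm:regret} implies both regret bounds of \citet{wang2025} with their stated constants. We prove everything we use, apart from textbook facts such as the inequalities of Jensen, Markov and Cauchy--Schwarz.
\end{itemize}

\section{Related Work}

\paragraph{Randomized Exploration.}
The standard analysis of TS is due to \citet{agrawal2017}. Their key idea is to compare the probability of choosing a suboptimal arm with a low sample to the probability of choosing the optimal arm, and then to sum over the pulls of the optimal arm. General forms appear in \citet{kveton2019} and \citet[Chapter~36]{lattimore2020}, and \citet{wang2025} follow the same scheme. We keep this comparison and this counting argument, and reprove them in a few lines. What we remove is the case analysis around them. \citet{krishnamurthy2025} gives a short common proof for optimistic policies and for uniformly controlled random perturbations of them, but that proof does not cover TS.

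\paragraph{Stochastic Approximation.}
\citet{frikha2012} bound the error of an SA recursion by treating its mean and its fluctuations separately, as \citet{wang2025} also do. \citet{chen2023} and \citet{chandak2026} prove time-uniform bounds for contractions in general norms, which is more than we need. Our concentration argument has two closer sources. The potential $\cosh(\lambda\|\cdot\|)$ is a classical tool for vector sums and martingales, including those with symmetric increments \citep{pinelis1985,pinelis1994}, and the two-point inequality \eqref{eq:two-point} belongs to that line of work. The idea of following a Langevin recursion with a radial moment generating function, which decreases under contraction and gains a constant factor under noise, is from \citet{altschuler2022}. They use a Bessel-type potential, equal to $\cosh$ when $d=1$, and allow gradient estimates that are assumed to be sub-Gaussian. Inequality \eqref{eq:intro} starts from log-concavity instead. Symmetrization, Chebyshev's association inequality \citep{boucheron2013} and Gaussian averaging of a moment generating function are standard. We claim no novelty for these tools, only for the proof assembled from them.

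\section{Preliminaries}

\paragraph{Multi-armed Bandit.}
We use the setting and notation of \citet{wang2025}. All norms are Euclidean. There are $K\ge2$ arms. The rewards $X_a(1),X_a(2),\ldots$ of arm $a$ are independent draws from $p_a(\cdot|\btheta_a^*)$, where $\{p_a(\cdot|\btheta):\btheta\in\RR^d\}$ is a family of positive probability densities on $\RR$ and $\btheta_a^*$ is unknown. Their mean is $\bar X_a=\bphi_a^\top\btheta_a^*$ for a known vector $\bphi_a$ of norm $B_a>0$. Arm $1$ is the only optimal arm, and the gaps are $\Delta_a=\bar X_1-\bar X_a$.

\paragraph{Regret.}
Write $A_t$ for the arm chosen in round $t$ and $\cT_a(t)=\sum_{s<t}\ind(A_s=a)$ for the pull count. The pseudo-regret after $T$ rounds is $\cR(T)=\sum_{a>1}\Delta_a\cT_a(T+1)$.

\section{Thompson Sampling with Stochastic Approximation}

\subsection{The Algorithm}

TS-SA has positive parameters $h,\beta,b$ and $\tau_1,\ldots,\tau_K$. Let $g_a(x,\btheta)=\nabla_{\btheta}\log p_a(x|\btheta)$.

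\paragraph{Parameter Update.}
Arm $a$ starts from a random estimate $\btheta_a(0)$. On its $n$th pull, the algorithm makes a Langevin proposal with step size $h$ and mixes it into the estimate with weight $\gamma_n=\beta/(n+b)$. The result is
\begin{align}\label{eq:update}
\btheta_a(n)=\btheta_a(n-1)+h_n'\,g_a\big(X_a(n),\btheta_a(n-1)\big)+h_n'\sqrt{2/h}\,\bxi_{a,n},\qquad h_n'=\frac{h\beta}{n+b},
\end{align}
with $\bxi_{a,n}\sim\cN(\zero,\Ib)$.

\paragraph{Arm Selection.}
For $t\le K$ the algorithm plays $A_t=t$. For $t>K$ it draws $\btheta_{a,t}\sim\cN\big(\btheta_a(n_a),(\tau_an_a)^{-1}\Ib\big)$ for each arm, where $n_a=\cT_a(t)$, and plays an arm with the largest score $\hat X_{a,t}=\bphi_a^\top\btheta_{a,t}$.

\subsection{Comparison with the Original Analysis}

\paragraph{Convergence Analysis.}
The mean-square induction of \citet{wang2025} works because the squared norm shrinks under a contraction and grows by an additive constant under centered noise. It gives no exponential tails, so they need a second argument that involves the whole history of the recursion. By \eqref{eq:intro}, the function $\cosh(\lambda\|\cdot\|)$ has the same two properties, with a multiplicative constant. The same induction therefore gives the tails directly, one update at a time.

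\paragraph{Regret Analysis.}
The original proof separates accurate from inaccurate estimates, once for the optimal arm and once for the suboptimal arm. We use instead the bound $\PP(z+G\ge r)\le e^{z^2}e^{-r^2/4}$ for a standard Gaussian $G$, where $z$ is the standardized error and $r\ge0$ is the standardized margin. It holds for every $z$ and serves both arms. The first factor has bounded expectation, and the second decays geometrically in the pull count.

\section{Theoretical Analysis}

\subsection{Concentration of TS-SA}

The assumptions are those of \citet{wang2025}, except that we impose the second only at the true parameter. Each is made for every arm $a$, all $x,x'\in\RR$ and all $\btheta,\btheta'\in\RR^d$, with positive constants $m_a,\nu_a,L_a,R_{0,a}$.

\begin{assumption}[Strong log-concavity in the parameter]\label{as:theta}
$\langle g_a(x,\btheta)-g_a(x,\btheta'),\btheta-\btheta'\rangle\le-m_a\|\btheta-\btheta'\|^2$.
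\end{assumption}

\begin{assumption}[Strong log-concavity in the reward]\label{as:x}
The function $\log p_a(\cdot|\btheta_a^*)$ is $C^2$, with second derivative at most $-\nu_a$.
\end{assumption}

\begin{assumption}[Lipschitz gradient]\label{as:lip}
$\|g_a(x,\btheta)-g_a(x',\btheta')\|\le L_a(|x-x'|+\|\btheta-\btheta'\|)$.
\end{assumption}

\begin{assumption}[Initialization and independence]\label{as:init}
We have $\btheta_a(0)\sim\cN(\bmu_{0,a},\Sigma_{0,a})$ with $\|\bmu_{0,a}-\btheta_a^*\|^2+\Tr\Sigma_{0,a}\le R_{0,a}^2$. The rewards and the standard Gaussian vectors used for updates and arm selection are independent of one another and of the initial estimates.
\end{assumption}

We also keep their step-size conditions,
\begin{align}\label{eq:steps}
\rho_a:=m_ah\beta>1,\qquad b\ge\max\{1,\ \beta,\ 2h\beta L_a^2/m_a\}\qquad\text{for every arm }a,
\end{align}
and their constants
\begin{align}\label{eq:constants}
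\sigma_a^2=\frac{L_a^2}{\nu_a}+\frac2h,\qquad
U_a=\max\Big\{bR_{0,a}^2,\ \frac{d\sigma_a^2h^2\beta^2}{\rho_a-1}\Big\},\qquad
v_a=\frac{B_a^2}{\tau_a}.
\end{align}
The following lemma is proved in Appendix~\ref{app:conc}.

\begin{lemma}[Concentration of TS-SA]\label{lem:conc}
Let Assumptions~\ref{as:theta}--\ref{as:init} and \eqref{eq:steps} hold. For every arm $a$, integer $n\ge0$ and $\lambda\in\RR$,
\begin{align}\label{eq:cosh}
\EE\cosh\big(\lambda\|\btheta_a(n)-\btheta_a^*\|\big)\le\exp\Big(\frac{\lambda^2U_a}{n+b}\Big),
\end{align}
and hence
\begin{align}\label{eq:moment}
\EE\exp\Big(\frac{n\|\btheta_a(n)-\btheta_a^*\|^2}{8U_a}\Big)\le\sqrt2.
\end{align}
\end{lemma}

\begin{remark}
\citet{wang2025} prove \eqref{eq:moment} with $2$ in place of $\sqrt2$ and with $S_a^2=16(U_a+V_a)$ in place of $8U_a$, where $V_a>0$ is a further constant. So \eqref{eq:moment} implies their bound. They go on to deduce Wasserstein convergence and a tail bound for the samples $\btheta_{a,t}$. The regret theorem needs neither, and we do not repeat those deductions.
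\end{remark}

\subsection{Regret Bound}

We now state the main theorem, which is proved in Appendix~\ref{app:regret}.

\begin{theorem}[Regret bound]\label{thm:regret}
Let Assumptions~\ref{as:theta}--\ref{as:init} and \eqref{eq:steps} hold, and let $0<\tau_a\le1/(16U_a)$ for every arm $a$. Then for all $T\ge K$, the regret of TS-SA obeys
\begin{align}\label{eq:dependent}
\EE[\cR(T)]\le\sum_{a>1}\Big[2\Delta_a+\frac{32}{\Delta_a}\big(v_a\log(eT)+2v_1\big)\Big]
\end{align}
and, writing $v_\star=\max_av_a$ and $\Delta_{\max}=\max_a\Delta_a$,
\begin{align}\label{eq:worst}
\EE[\cR(T)]\le\sqrt{96\,v_\star KT\log(eT)}+2K\Delta_{\max}.
\end{align}
\end{theorem}

\begin{remark}
The theorem of \citet[Section~5.2]{wang2025} assumes $\tau_a\le1/(2S_a^2)$, which implies $\tau_a\le1/(32U_a)$ and hence our condition. Its two bounds are
\begin{align*}
\sum_{a>1}\Big[3\Delta_a+\frac{32}{\Delta_a}\big(v_a\log(eT)+C_0v_1\big)\Big]
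\quad\text{and}\quad
2\sqrt{32(1+C_0)v_\star KT\log(eT)}+3K\Delta_{\max},
\end{align*}
with $C_0=1+2e\sqrt{2\pi}>14$. They exceed \eqref{eq:dependent} and \eqref{eq:worst} term by term, so Theorem~\ref{thm:regret} contains their theorem. As in their paper, the second bound is $\widetilde{\mathcal O}(\sqrt{KT})$, because $K\le\sqrt{KT}$ and $|\bar X_a|\le|\bphi_a^\top\bmu_{0,a}|+B_aR_{0,a}$.
\end{remark}

\section{Conclusion and Outlook}

The regret bound for TS-SA follows from one induction on the pull count and one inequality for a single round. The two parts meet only in \eqref{eq:moment}. The regret argument therefore applies unchanged to any other per-arm estimator with that exponential moment. It would be interesting to have an equally short treatment of the variant in the experiments of \citet{wang2025}, which averages gradients over a window of recent rewards. There the rewards in an update are not independent of the current estimate, so our induction does not apply as written.

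\appendix

\section{Notations}\label{app:notation}

\paragraph{Sources of Randomness.}
We draw all rewards $X_a(n)$ and noises $\bxi_{a,n}$ in advance. Then \eqref{eq:update} defines $\btheta_a(n)$ for every $n$, whether or not arm $a$ is pulled that often. We write $\PP_t$ for probability conditional on the history before round $t$. This history determines $\cT_a(t)$ and $\btheta_a(\cT_a(t))$ for all arms.

\paragraph{Standardized Scores.}
For $n\ge1$, define the standardized error $Y_{a,n}=\sqrt{n/v_a}\;\bphi_a^\top(\btheta_a(n)-\btheta_a^*)$. For $t>K$ the scores can be written as
\begin{align}\label{eq:score}
\hat X_{a,t}=\bar X_a+\sqrt{v_a/n_a}\,\big(Y_{a,n_a}+G_{a,t}\big),\qquad n_a=\cT_a(t),
\end{align}
where $G_{1,t},\ldots,G_{K,t}$ are independent $\cN(0,1)$ variables under $\PP_t$. The letter $G$ alone denotes an $\cN(0,1)$ variable independent of everything else.

\section{Proof for Concentration of TS-SA}\label{app:conc}

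\paragraph{Proof Structure.}
We check that the mean update contracts towards the true parameter. We then prove \eqref{eq:cosh} by induction, using Lemma~\ref{lem:jensen} to replace each update by the mean update.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Drop the index $a$. Put $\be_n=\btheta(n)-\btheta^*$ and $\bar g(\btheta)=\EE g(X,\btheta)$ with $X\sim p(\cdot|\btheta^*)$. This mean exists because $g$ is Lipschitz and $X$ has Gaussian tails by Assumption~\ref{as:x}.

By Assumption~\ref{as:lip}, $\log p(x|\btheta^*+\bu)\ge\log p(x|\btheta^*)+\langle\bu,g(x,\btheta^*)\rangle-L\|\bu\|^2/2$ for all $x$ and $\bu$. Exponentiating, integrating over $x$ and applying Jensen's inequality gives $0\ge\langle\bu,\bar g(\btheta^*)\rangle-L\|\bu\|^2/2$. The choice $\bu=\bar g(\btheta^*)/L$ shows that $\bar g(\btheta^*)=\zero$. Averaging Assumptions~\ref{as:theta} and~\ref{as:lip} over $X$, and using $h_n'\le m/L^2$ from \eqref{eq:steps}, we obtain for all $\be\in\RR^d$
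\begin{align}\label{eq:contract}
\|\be+h_n'\bar g(\btheta^*+\be)\|^2\le\big(1-2mh_n'+L^2(h_n')^2\big)\|\be\|^2\le(1-mh_n')\|\be\|^2.
\end{align}
In particular $1-mh_n'=1-\rho/(n+b)$ is nonnegative. Let $q_n$ be its square root.

For $n=0$, \eqref{eq:gauss} with $M=\lambda\Sigma_0^{1/2}$ and the bound $\cosh s\le e^{s^2}$ give
\begin{align*}
\EE\cosh(\lambda\|\be_0\|)\le e^{\lambda^2\Tr\Sigma_0}\cosh(\lambda\|\bmu_0-\btheta^*\|)\le e^{\lambda^2R_0^2}\le e^{\lambda^2U/b}.
\end{align*}
For $n\ge1$, the variables $\btheta(n-1)$, $X(n)$ and $\bxi_n$ in \eqref{eq:update} are independent. Integrate out $\bxi_n$ by \eqref{eq:gauss}, then $X(n)$ by \eqref{eq:jensen} with Lipschitz constant $|\lambda|h_n'L$, and apply \eqref{eq:contract}:
\begin{align*}
\EE\cosh(\lambda\|\be_n\|)
&\le e^{\lambda^2(h_n')^2(2d/h+L^2/\nu)}\,\EE\cosh\big(\lambda\|\be_{n-1}+h_n'\bar g(\btheta(n-1))\|\big)\\
&\le e^{\lambda^2(h_n')^2d\sigma^2}\,\EE\cosh(\lambda q_n\|\be_{n-1}\|).
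\end{align*}
Put $N=n+b$. By \eqref{eq:constants}, $(h_n')^2d\sigma^2\le(\rho-1)U/N^2$. The induction hypothesis, applied at $\lambda q_n$, now yields
\begin{align*}
\log\EE\cosh(\lambda\|\be_n\|)\le\lambda^2U\Big(\frac{\rho-1}{N^2}+\frac{N-\rho}{N(N-1)}\Big)\le\lambda^2U\,\frac{(\rho-1)+(N-\rho)}{N(N-1)}=\frac{\lambda^2U}{N}.
\end{align*}
This is \eqref{eq:cosh}. Finally, take $\lambda=G\sqrt{n/(4U)}$ in \eqref{eq:cosh} and average over $G$. Since $\EE\cosh(sG)=e^{s^2/2}$ and $\EE e^{G^2/4}=\sqrt2$, we get \eqref{eq:moment}.
\end{proof}

\section{Regret Analysis}\label{app:regret}

Fix a suboptimal arm $a$. For $j\in\{1,a\}$ and $n\ge1$, let
\begin{align*}
c_j=\frac{\Delta_a^2}{16v_j},\qquad W_{j,n}=\exp\big(2Y_{j,n}^2-c_jn\big).
\end{align*}

\begin{lemma}[One-round bound]\label{lem:round}
For every $t>K$,
\begin{align*}
\PP_t(A_t=a)\le W_{a,\cT_a(t)}+\sqrt8\,W_{1,\cT_1(t)}\,\PP_t(A_t=1).
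\end{align*}
\end{lemma}

\begin{proof}
For all $z\in\RR$ and $r\ge0$,
\begin{align*}
\PP(z+G\ge r)&\le\EE e^{r(z+G-r)}=e^{rz-r^2/2}\le e^{z^2-r^2/4},\\
\PP(z+G\ge0)&=\int_0^\infty\frac{e^{-(u-z)^2/2}}{\sqrt{2\pi}}\,du\ge\int_0^\infty\frac{e^{-u^2-z^2}}{\sqrt{2\pi}}\,du=\frac{e^{-z^2}}{\sqrt8}.
\end{align*}
Let $y=(\bar X_1+\bar X_a)/2$ and $n_j=\cT_j(t)$. In the units of \eqref{eq:score}, the distance from $\bar X_j$ to $y$ is $r_j=\frac{\Delta_a}2\sqrt{n_j/v_j}$, and $r_j^2/4=c_jn_j$. The two Gaussian bounds and the symmetry of $G$ therefore give
\begin{align*}
\PP_t(\hat X_{a,t}>y)&\le e^{Y_{a,n_a}^2-c_an_a}\le W_{a,n_a},\\
\PP_t(\hat X_{1,t}\le y)&\le e^{Y_{1,n_1}^2-c_1n_1}=W_{1,n_1}e^{-Y_{1,n_1}^2}\le\sqrt8\,W_{1,n_1}\PP_t(\hat X_{1,t}>y).
\end{align*}

We finish with the comparison of \citet{agrawal2017}. Let $Q$ be the event that every suboptimal arm has score at most $y$. It is independent of $\hat X_{1,t}$ under $\PP_t$. If $A_t=a$, then either $\hat X_{a,t}>y$ or all scores are at most $y$. Hence
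\begin{align*}
\PP_t(A_t=a)&\le\PP_t(\hat X_{a,t}>y)+\PP_t(Q)\,\PP_t(\hat X_{1,t}\le y)\\
&\le W_{a,n_a}+\sqrt8\,W_{1,n_1}\PP_t\big(Q\cap\{\hat X_{1,t}>y\}\big).
\end{align*}
On the last event, $A_t=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
By Cauchy--Schwarz, $2Y_{j,n}^2\le2\tau_jn\|\btheta_j(n)-\btheta_j^*\|^2$. Since $2\tau_j\le1/(8U_j)$, \eqref{eq:moment} gives $\EE W_{j,n}\le\sqrt2\,e^{-c_jn}$. So for every integer $k\ge0$,
\begin{align}\label{eq:series}
\sum_{n>k}\EE W_{j,n}\le\sqrt2\int_k^\infty e^{-c_js}\,ds=\frac{\sqrt2\,e^{-c_jk}}{c_j}.
\end{align}
Let $\ell=\lceil(\log T)/c_a\rceil$. An arm is pulled at most once with each value of its pull count. Thus at most $\ell+1$ pulls of arm $a$, including the initial one, occur while $\cT_a(t)\le\ell$. For the other pulls, Lemma~\ref{lem:round} and the tower property give
\begin{align*}
\EE[\cT_a(T+1)]\le\ell+1+\EE\sum_{t=K+1}^T\ind(\cT_a(t)>\ell)\,W_{a,\cT_a(t)}+\sqrt8\;\EE\sum_{t=K+1}^T\ind(A_t=1)\,W_{1,\cT_1(t)}.
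\end{align*}
Each term of the first sum is at most $\sum_{n>\ell}W_{a,n}$. The whole second sum is at most $\sum_{n>0}W_{1,n}$, because its nonzero terms have distinct values of $\cT_1(t)$. By \eqref{eq:series} and $Te^{-c_a\ell}\le1$,
\begin{align}\label{eq:pulls}
\EE[\cT_a(T+1)]\le2+\frac{\log T+\sqrt2}{c_a}+\frac4{c_1}\le2+\frac{32}{\Delta_a^2}\big(v_a\log(eT)+2v_1\big).
\end{align}
Weighting by $\Delta_a$ and summing over the suboptimal arms gives \eqref{eq:dependent}.

For \eqref{eq:worst}, let $x_a=\max\{\EE[\cT_a(T+1)]-2,\,0\}$ and $C=96v_\star\log(eT)$. Then $\sum_ax_a\le T$, and $\Delta_a^2x_a\le C$ by \eqref{eq:pulls}. Cauchy--Schwarz gives
\[
\EE[\cR(T)]-2K\Delta_{\max}\le\sum_{a>1}\Delta_ax_a\le\sum_{a>1}\sqrt{Cx_a}\le\sqrt{CKT}.\qedhere
\]
\end{proof}

\section{Auxiliary Lemma}\label{app:aux}

\begin{lemma}[Reverse Jensen inequality]\label{lem:jensen}
Let $X$ be a real random variable with a positive $C^2$ density $p$ such that $(\log p)''\le-\nu<0$. For every $L$-Lipschitz map $f:\RR\to\RR^d$,
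\begin{align}\label{eq:jensen}
\EE\cosh\|f(X)\|\le e^{L^2/\nu}\cosh\|\EE f(X)\|.
\end{align}
Consequently, for $\bxi\sim\cN(\zero,\Ib)$, $\bx\in\RR^d$ and $M\in\RR^{d\times d}$,
\begin{align}\label{eq:gauss}
\EE\cosh\|\bx+M\bxi\|\le e^{\Tr(MM^\top)}\cosh\|\bx\|.
\end{align}
\end{lemma}

\begin{proof}
For $\bx,\by\in\RR^d$, the two numbers $\|\bx\pm\by\|^2$ lie between the two numbers $(\|\bx\|\pm\|\by\|)^2$ and have the same sum. The function $\cosh\sqrt s=\sum_{k\ge0}s^k/(2k)!$ is convex on $[0,\infty)$, so
\begin{align}
\cosh\|\bx+\by\|+\cosh\|\bx-\by\|&\le\cosh(\|\bx\|+\|\by\|)+\cosh(\|\bx\|-\|\by\|)\notag\\
&=2\cosh\|\bx\|\cosh\|\by\|.\label{eq:two-point}
\end{align}
By Taylor's theorem, $p$ is bounded by a multiple of a Gaussian density, so $\bx=\EE f(X)$ exists. Let $X'$ be an independent copy of $X$ and $\bD=f(X)-f(X')$. Then $f(X)=\EE[\bx+\bD\mid X]$, the vectors $\bD$ and $-\bD$ have the same law, and $\|\bD\|\le L|X-X'|$. Jensen's inequality for the convex function $\cosh\|\cdot\|$, followed by \eqref{eq:two-point}, gives
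\begin{align*}
\EE\cosh\|f(X)\|\le\EE\cosh\|\bx+\bD\|\le\cosh\|\bx\|\;\EE\cosh\big(L(X-X')\big).
\end{align*}

The density of $X-X'$ at $u$ is $\int p(s+u/2)\,p(s-u/2)\,ds$. For each $s$, the function $u\mapsto\log p(s+u/2)+\log p(s-u/2)+\nu u^2/4$ is even and concave, hence nonincreasing in $|u|$. So the ratio $w(u)$ of the density of $X-X'$ to the density of $H\sim\cN(0,2/\nu)$ is nonincreasing in $|u|$. Since $\cosh(Lu)$ is nondecreasing in $|u|$, we have $(w(H)-w(H'))(\cosh(LH)-\cosh(LH'))\le0$ for an independent copy $H'$ of $H$. Taking expectations gives
\begin{align*}
\EE\cosh\big(L(X-X')\big)=\EE[w(H)\cosh(LH)]\le\EE[w(H)]\;\EE\cosh(LH)=e^{L^2/\nu},
\end{align*}
which proves \eqref{eq:jensen}.

For \eqref{eq:gauss}, apply \eqref{eq:jensen} with $\nu=1$ to the coordinates of $\bxi$, one at a time. The $k$th application replaces $\xi_k$ by $0$ and costs a factor $e^{\|M_k\|^2}$, where $M_k$ is the $k$th column of $M$. The product of these factors is $e^{\Tr(MM^\top)}$.
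\end{proof}

\end{document}
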